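# Minimax estimation of a multidimensional linear functional in one pass: the cost of limited memory and communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent $p$-dimensional Gaussian vectors with identity covariance and estimate the sum of their means. At most $s$ means are nonzero, and their norms are polynomially bounded. Collier and Dalalyan showed that an exhaustive search attains the rate $sp+s^2\wedge np$, while group thresholding attains only $sp+s^2\sqrt p\wedge np$. They asked whether cheap estimators must lose accuracy. We answer this question, without any hardness conjecture, for estimators that read the data once.

With $p\,\mathrm{polylog}(np)$ bits of memory, the minimax rate is $sp+s^2\sqrt p\wedge s\sqrt{np}\wedge np$. It is attained by a linear-time estimator that stores two vectors. Moreover, no one-pass estimator with at most $np/s^2$ bits improves on the rate of group thresholding. We also consider $n$ sensors that each hold one vector and speak once, in order, with a total budget of $B$ bits. For $s\le\sqrt{np}$ and $B\gtrsim sp\log(2np)$, the minimax rate is then $sp+s^2+s^2\sqrt p\wedge s^{3/2}p\sqrt{n/B}$. All rates are up to logarithmic factors.

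## 1. Introduction

Estimating the sum of a few signals hidden among many noisy observations is a basic problem of sparse inference. The observations are

$$Y_i=\theta_i+\xi_i,\qquad \xi_i\overset{\rm iid}\sim\mathcal N(0,\mathbf I_p),\qquad i=1,\dots,n,\tag{1}$$

and the target is $L(\Theta)=\sum_i\theta_i$, where $\Theta=[\theta_1,\dots,\theta_n]$ has at most $s$ nonzero columns. The loss is the squared Euclidean norm.

The case $p=1$ was solved by Collier, Comminges and Tsybakov (2017). For general $p$, Collier and Dalalyan (2017) obtained the rate $sp+s^2\wedge np$ by greedy subset selection (GSS), which searches over sets of columns. Their group hard thresholding estimator (GHT) adds up the columns of large norm, and has the slower rate $sp+s^2\sqrt p\wedge np$. They left open the problem of proving lower bounds for computationally tractable estimators.

GHT reads each column once and stores a single vector. If the columns belong to different sensors, only about $s$ sensors need to speak. We determine how much accuracy can be gained while keeping either of these properties. Table 1 summarizes the answer. Our lower bounds allow unlimited computing time. They do not cover estimators that revisit the data.

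| Procedure | Resource (bits) | Rate | Stated in |
|---|---|---|---|
| Adaptive GSS | all the data | $sp+s^2\wedge np$ | Collier–Dalalyan |
| GHT | memory $p$ | $sp+s^2\sqrt p\wedge np$ | Collier–Dalalyan |
| Online greedy selection | memory $p$ | $sp+s^2\sqrt p\wedge s\sqrt{np}\wedge np$ | Theorem 1 |
| One-pass lower bound | memory $M$ | $sp+s^2\sqrt p\wedge sp\sqrt{n/M}\wedge np$ | Theorem 2 |
| Best sequential protocol | communication $B$ | $sp+s^2+s^2\sqrt p\wedge s^{3/2}p\sqrt{n/B}$ | Theorem 3 |

*Table 1. Rates and resources up to logarithmic factors. The last row assumes $s\le\sqrt{np}$ and $B\gtrsim sp\log(2np)$.*

The least favorable matrices have a common nonzero column, of norm about $\rho$, where $1\lesssim\rho^2\lesssim\sqrt p$. Up to logarithms, we show that finding its direction in one pass takes $np^2/(s^2\rho^4)$ bits.

The closest earlier result is due to Garg, Hastings, Pabbaraju and Sharan (2026, Theorem 1.8). They test pure noise against a rare Gaussian component with a sparse mean, and they allow several passes. In our notation, their memory lower bound is at most $np/(s^2\rho^4)$, which is smaller by a factor $p$. This factor is needed to match our upper bounds. Dudeja and Hsu (2024) obtain bounds superlinear in the dimension for non-Gaussian component analysis, when the departure from Gaussianity is small as a function of the dimension. Here, a nonzero column has a likelihood ratio of order $e^{\rho^2/2}$.

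One-pass bounds for testing for a non-Gaussian component appear in the preprint arXiv:2612.42591. Testing against pure noise cannot give our result when $s\gg\sqrt n$, because the norm of $\sum_iY_i$ then detects our least favorable signal. Streaming estimation of a mean from identically distributed data is studied by Wu, Wang and Deng (2026) and, with outliers, by Diakonikolas, Kane, Pensia and Pittas (2022).

Several of our tools are classical. The passage from memory to communication is due to Alon, Matias and Szegedy (1999). We use superadditivity of information as in Bar-Yossef et al. (2004), and strong data processing as in Braverman et al. (2016) and Hadar et al. (2019). Hypercontractivity was applied to one-way communication by Gavinsky et al. (2007). Inductive control of what an algorithm has learned appears in Raz (2016) and Kapralov and Krachun (2019). The new step is a small random shift of the signal that makes the next nonzero column independent of all earlier messages.

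### 1.1 Organization

Section 2 treats limited memory and Section 3 limited communication. Section 4 lists the remaining questions. The theorems are proved in Section 5, using two lemmas from Section 6 and the standard inequalities of Section 7.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\gamma$ for $\mathcal N(0,\mathbf I_p)$, and $S=\{i:\theta_i\neq0\}$. The minimum $\wedge$ binds more tightly than $+$. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $1\le s\le n$ and

$$\ell=12\log(2np),\qquad t=\sqrt{2\ell},\qquad g=\sqrt{p\ell}+\ell,\qquad \lambda^2=p+2g.$$

We put $e_u(y)=\exp(\langle u,y\rangle-\|u\|^2/2)$.

Finitely many bits cannot describe an unbounded parameter. We therefore work on the class $\mathcal M^*=\mathcal M^*(p,n,s)$ of matrices with at most $s$ nonzero columns, each of norm at most $np$.

## 2. Estimation with limited memory

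A *one-pass estimator with $M$ bits of memory* starts from a fixed state $W_0$ and computes

$$W_i=f_i(W_{i-1},Y_i,\omega)\in\{0,1\}^M,\qquad \widehat L=f(W_n,\omega).$$

The maps are measurable and may depend on $(p,n,s)$. The random seed $\omega$ is independent of the data and is not counted in the memory.

### 2.1 Online greedy selection

GHT is biased because many short nonzero columns can point in the same direction. When this happens, their direction starts to show in the sum $R$ of the discarded columns. We therefore also select the columns that correlate with $R$.

Let $\widetilde Y_i$ be obtained by rounding each entry of $Y_i$ to the nearest multiple of $1/(np)$ in $[-\Gamma,\Gamma]$, where $\Gamma=np+\lceil\lambda\rceil$.

> **Algorithm 1: Online greedy selection (OGS)**
>
> 1. Set $A\leftarrow0$ and $R\leftarrow0$.
> 2. For $i=1,\dots,n$: if $\|Y_i\|>\lambda$ or $\langle Y_i,R\rangle>t\|R\|$, *select* $i$ and set $A\leftarrow A+\widetilde Y_i$. Otherwise, *discard* $i$ and set $R\leftarrow R+\widetilde Y_i$.
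> 3. Return the projection $\widehat L^{\rm OGS}$ of $A$ on the ball with center $A+R$ and radius $\lambda\sqrt n+1$.

**Theorem 1.** *OGS makes one pass, uses $Cp\ell$ bits of memory and $O(np)$ arithmetic operations, and does not depend on $s$. For every $\Theta\in\mathcal M^*$,*

$$\mathbf E_\Theta\|\widehat L^{\rm OGS}-L(\Theta)\|^2\le C\ell\,\big(sp+s^2\sqrt p\wedge s\sqrt{np}\wedge np\big).$$

For $n\ge p$ and $s\asymp n^{1/2}p^{1/4}$, this improves on GHT by a factor $p^{1/4}$, up to logarithms. The term $s\sqrt{np}$ is what one would expect from the spectral filters of robust statistics (Diakonikolas et al., 2016). The point of the theorem is that two running sums achieve it, for every placement of the nonzero columns. The analysis is in the spirit of the perceptron (Novikoff, 1962) and of online vector balancing (Alweiss, Liu and Sawhney, 2021).

### 2.2 Lower bound and rate optimality

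**Theorem 2.** *Every one-pass estimator with $M\ge1$ bits of memory satisfies*

$$\sup_{\Theta\in\mathcal M^*}\mathbf E_\Theta\|\widehat L-L(\Theta)\|^2\ge c\,sp+\frac{c}{\sqrt\ell}\Big(s^2\sqrt p\wedge sp\sqrt{n/M}\wedge np\Big).$$

If $Cp\ell\le M\le Cp\ell^a$ for a fixed $a$, Theorems 1 and 2 match up to a power of $\ell$, for all $(p,n,s)$. The resulting rate can be polynomially worse than that of GSS. For $s=p$ and $n=p^2$, it is $p^{5/2}$ instead of $p^2$.

If $M\le np/s^2$, the lower bound is the rate of GHT. Thus, for $s\le\sqrt n$, GHT remains optimal up to logarithms even against one-pass estimators that can store $n/s^2$ columns.

## 3. Estimation with limited communication

Suppose now that sensor $i$ holds $Y_i$. In a *sequential protocol with budget $B$*, the sensors act once each, in the order $1,\dots,n$. Sensor $i$ writes a binary string, possibly empty, on a public board. This string may depend on $Y_i$, on the earlier strings and their authors, and on a public seed. The total length never exceeds $B$. The estimator is a function of the board and the seed. Let $\mathcal R(B)$ be the minimax risk of such protocols over $\mathcal M^*$.

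**Theorem 3.** *There is a universal constant $C_0$ such that, if $s\le\sqrt{np}$ and $B\ge C_0sp\ell$, then*

$$c\,\ell^{-1}\psi(B)\le\mathcal R(B)\le C\ell^2\psi(B),\qquad \psi(B)=sp+s^2+s^2\sqrt p\wedge s^{3/2}p\sqrt{n/B}.$$

The smallest budget allowed is the one needed to transmit $s$ columns. The condition on $s$ describes the range in which sparsity helps: beyond it, the risk is of order $np$ even with all the data (Lemma 2).

For $\sqrt p\le s\le\sqrt n$, the rate has a plateau. Raising the budget from $sp$ to $np/s$ brings no gain over group thresholding. The risk then decreases as $B^{-1/2}$, and it reaches the rate of GSS at $B\asymp np\,(s/p\wedge p/s)$.

The upper bound uses a mixture of likelihood ratios, as in Robbins (1970). Given a sampling probability $\eta\in(0,1]$, let $\beta=(s\eta p)^{-1/2}$ and, for $P\subseteq\{1,\dots,n\}$, define

$$\Phi(P)=\mathbf E_{u\sim\mathcal N(0,\beta\mathbf I_p)}\prod_{i\in P}\big(1+e_u(Y_i)/n\big).$$

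> **Algorithm 2: Selection against a public sample**
>
> 1. Set $P\leftarrow\varnothing$ and draw independent coins $\varepsilon_i\sim{\rm Bernoulli}(\eta)$.
> 2. For $i=1,\dots,n$: if $\|Y_i\|>\lambda$ or $\Phi(P\cup\{i\})>e^\ell\Phi(P)$, write $Y_i$ and mark it as *selected*. Otherwise, if $\varepsilon_i=1$, write $Y_i$ and add $i$ to $P$.
> 3. Return the sum of the selected columns.

Quantization and the choice of $\eta$ are described in the proof. Unlike OGS, this protocol uses $s$, and we make no claim about its running time.

## 4. Conclusion and perspectives

Among one-pass estimators with nearly linear memory, group thresholding is optimal for $s\le\sqrt n$. For larger $s$, the best possible improvement is obtained by storing one more vector. For sequential protocols with $s\le\sqrt{np}$, we have found the rate at every budget large enough to transmit $s$ columns. Both statements hold up to logarithmic factors.

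Two questions remain. First, we do not claim that Theorem 2 is sharp for $M\gg p$. Its proof lets the estimator see $s$ of its earlier states, and so does not exploit forgetting. Second, Claim 1 below uses the fact that each block of data is new when it is read. An extension to several passes would need another idea.

## 5. Proofs of the main results

"With high probability" (w.h.p.) means outside an event of probability at most $C(np)^2e^{-\ell}$. The squared errors of our estimators never exceed $C(np)^4$, so such events add at most $C$ to the risk.

### 5.1 Proofs of the theorems of Section 2

**Proof of Theorem 1.** The state $(A,R)$ consists of $2p$ multiples of $1/(np)$ bounded by $n\Gamma$. This gives the memory bound.

Let $N_i=\sum_{j\le i,\,j\notin S}\xi_j$, and let $R_i$ be the value of $R$ after step $i$. Both $R_{i-1}$ and $N_{i-1}$ are independent of $Y_i$. By (T1), w.h.p. the conclusions of Lemma 1 hold, no index outside $S$ is selected, and

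$$\Big\|\sum_{j=1}^n\xi_j\Big\|\le\lambda\sqrt n,\qquad \|N_i\|\le\lambda\sqrt n,\qquad |\langle Y_i,N_{i-1}\rangle|\le t\sqrt n\,\|Y_i\|\quad\text{for all }i.$$

We work on this event, where also $\|\widetilde Y_i-Y_i\|\le1/n$.

Let $D_i$ be the sum of the discarded $Y_j$ with $j\in S$ and $j\le i$. Then $\|R_i-D_i-N_i\|\le1$, and the final value of $A$ satisfies

$$\|A-L(\Theta)\|\le\Big\|\sum_{i\in S}\xi_i\Big\|+\|D_n\|+1.\tag{2}$$

If $i\in S$ is discarded, then $\|Y_i\|\le\lambda$ and

$$\langle Y_i,D_{i-1}\rangle\le t\|R_{i-1}\|+t\lambda\sqrt n+\lambda\le t\|D_{i-1}\|+4t\lambda\sqrt n.$$

Put $d=\max_i\|D_i\|$. Summing the at most $s$ increments of $\|D_i\|^2$ gives

$$d^2\le s\,(2td+8t\lambda\sqrt n+\lambda^2).$$

Since $\lambda^2\le Cp\ell$, we get $d^2\le C\ell(s^2+s\sqrt{np}+sp)$. Lemma 1(c) also gives $d^2\le C\ell(sp+s^2\sqrt p)$.

The ball in the last step contains $L(\Theta)$. The final error is therefore bounded both by (2) and by the diameter $2\lambda\sqrt n+2$. We conclude using $(s^2+s\sqrt{np})\wedge np\le2(s\sqrt{np}\wedge np)$. ∎

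Both lower bounds follow from one proposition. Let $m=\lfloor n/s\rfloor$, and split the first $sm$ columns into $s$ consecutive blocks of length $m$. In a *block protocol*, block $j$ sends a message $V_j$ from a finite set $\mathcal V$. This message is a function of the block's columns, of $V_{<j}=(V_1,\dots,V_{j-1})$ and of a seed. The estimator may use all the messages, the seed and the remaining $n-sm$ columns.

We say that the protocol has *cost at most $H$* if there is a function $w:\mathcal V\to[0,H]$ such that

$$\sum_{v\in\mathcal V}e^{-w(v)}\le1\qquad\text{and}\qquad\sum_{j=1}^sw(V_j)\le H\ \text{ for all inputs and seeds.}$$

**Proposition 1.** *Let $H\ge s$, and let $\tau>0$ satisfy*

$$p\tau^2\ge400,\qquad \ell\tau^4\le10^{-6}\Big(\frac1p\wedge\frac mH\Big).\tag{3}$$

*Every block protocol of cost at most $H$ has worst-case risk at least $s^2p\tau^2/40$ over $\mathcal M^*$.*

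**Proof.** *The prior.* Append to each block $m$ fictitious columns, which the protocol ignores. Draw $\theta\sim\mathcal N(0,\tau^2\mathbf I_p)$ and, independently, $I=(I_1,\dots,I_s)$ uniform on $\{1,\dots,2m\}^s$. Column $I_j$ of the extended block $j$ has mean $\theta$. All other columns have mean zero. Thus $L(\Theta)=K\theta$, where $K=\#\{j:I_j\le m\}$.

Write $Z_j=\theta+\zeta_j$ for column $I_j$ of block $j$. Let $Z_{s+1}=\theta+\zeta_{s+1}$ be one more such vector, which the protocol never sees.

We will bound $\mathbf E[\|\widehat L-L\|^2\mathbf 1_{\Theta\in\mathcal M^*}]$ from below. We may therefore fix the seed and the last $n-sm$ columns, which are independent of everything else.

*The messages.* Given $V_{<j}$, let $\kappa_{j,i}(v|z)$ be the probability that $V_j=v$ when column $i$ of block $j$ equals $z$ and its other columns are independent with law $\gamma$. Put

$$\kappa_j=\kappa_{j,I_j},\qquad \bar\kappa_j(v)=\int\kappa_{j,i}(v|z)\,\gamma(dz).$$

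The law $\bar\kappa_j$ does not depend on $i$. It is the law of the message of a block of pure noise.

Let $\mathcal F_j=\sigma(\theta,I,V_1,\dots,V_j)$ and $r=\tau^2\sqrt\ell<1$. For $h\in\mathbb R^p$, define

$$q_j(v)=\int\kappa_j(v|\theta+x)\,\gamma(dx),\qquad q_j(v|h)=\int\kappa_j\big(v\,\big|\,\theta+rh+\sqrt{1-r^2}\,x\big)\,\gamma(dx).$$

Then $q_j$ is the law of $V_j$ given $\mathcal F_{j-1}$. The laws $q_j$ and $q_j(\cdot|h)$ have the same support, since nondegenerate Gaussian measures are equivalent. The conditional information that $V_j$ carries about $Z_j$ is

$$b_j=\int{\rm KL}\big(\kappa_j(\cdot|\theta+x)\,\|\,q_j\big)\,\gamma(dx).$$

*Flatness.* Set

$$F_j(h)=\prod_{k\le j}\frac{q_k(V_k|h)}{q_k(V_k)}.$$

Call time $j$ *flat* if $\gamma\{h:F_j(h)<1/4\}\le1/16$. Let $E_j\in\mathcal F_j$ be the event that the times $0,\dots,j$ are all flat. Time $0$ is flat because $F_0=1$.

Finally, let $\mathbf Q$ be the law of $(I,V_1,\dots,V_s)$ when each $Z_j$ is replaced by $\theta'+\sqrt{1-r^2}\,\zeta_j$, for an independent $\theta'\sim\mathcal N(0,(\tau^2+r^2)\mathbf I_p)$.

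The proof rests on three claims. Flatness hides the next nonzero column. A hidden column receives only a fraction of order $1/m$ of the communication. So little information preserves flatness.

**Claim 1.** For $1\le j\le s+1$ and every bounded measurable $\varphi\ge0$,

$$\mathbf E\big[\mathbf 1_{E_{j-1}}\varphi(I,V_{<j},Z_j)\big]\le44\,\mathbf E_{\mathbf Q}\!\int\varphi(I,V_{<j},z)\,\gamma(dz)+2e^{-\ell}\|\varphi\|_\infty.$$

**Claim 2.** $\sum_{j=1}^s\mathbf E[\mathbf 1_{E_{j-1}}b_j]\le89H/m$.

**Claim 3.** $\mathbf P(E_s^c)\le384\,r^2\sum_{j=1}^s\mathbf E[\mathbf 1_{E_{j-1}}b_j]$.

*The claims imply the proposition.* By Claims 2 and 3 and by (3), $\mathbf P(E_s^c)\le0.04$.

Choose a unit vector $u$, depending only on the messages, such that $\widehat L\in\mathbb Ru$. Claim 1 with $j=s+1$ and $\varphi=\mathbf 1\{|\langle u,z\rangle|>5\}$ gives

$$\mathbf P\big(E_s,\ |\langle u,Z_{s+1}\rangle|>5\big)\le0.001.$$

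Also $\mathbf P(|\langle u,\zeta_{s+1}\rangle|>5)\le0.001$. Hence $|\langle u,\theta\rangle|\le10$ with probability at least $0.95$.

Condition (3) implies $p\ge400$. By Chebyshev's inequality, $p\tau^2/2\le\|\theta\|^2\le3p\tau^2/2$ with probability at least $0.98$, and then $\Theta\in\mathcal M^*$. Moreover, $\mathbf P(K\ge s/2)\ge1/2$. With probability at least $0.4$, all these events occur, and

$$\|\widehat L-K\theta\|^2\ge K^2\big(\|\theta\|^2-\langle u,\theta\rangle^2\big)\ge\frac{s^2}4\cdot\frac{p\tau^2}4.$$

This gives the stated bound.

*Proof of Claim 1.* Let $\alpha=\ell^{-1/2}$ and $\mathcal G=\{h:F_{j-1}(h)<1/4\}$. Let $T_\alpha$ be the Gaussian noise operator of (T3). On $E_{j-1}$, hypercontractivity gives

$$\|T_\alpha\mathbf 1_{\mathcal G}\|_{L^{1+\ell}(\gamma)}\le\gamma(\mathcal G)^{1/2}\le1/4.$$

The vector $\zeta_j$ is independent of $\mathcal F_{j-1}$. By Markov's inequality, on $E_{j-1}$ the conditional probability that $T_\alpha\mathbf 1_{\mathcal G}(-\zeta_j)>3/4$ is at most $3^{-1-\ell}\le e^{-\ell}$. Outside this event,

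$$T_\alpha F_{j-1}(-\zeta_j)\ge1/16.$$

Put $\tilde\varphi=\varphi\,\mathbf 1\{\|z\|^2\le(1+\tau^2)\lambda^2\}$. By (T1), this truncation affects $Z_j$ with probability at most $e^{-\ell}$. Let $h=-\alpha\zeta_j+\sqrt{1-\alpha^2}\,\zeta'$, with a fresh $\zeta'\sim\gamma$. The left side of Claim 1 is then at most

$$16\,\mathbf E\big[F_{j-1}(h)\,\tilde\varphi(I,V_{<j},Z_j)\big]+2e^{-\ell}\|\varphi\|_\infty.\tag{4}$$

Given $(\theta,I,\zeta_j,\zeta')$, the messages $V_{<j}$ have mass function $\prod_{k<j}q_k(v_k)$. Multiplying by $F_{j-1}(h)$ turns it into $\prod_{k<j}q_k(v_k|h)$. This product depends on $(\theta,h)$ only through

$$\theta'=\theta+rh\sim\mathcal N(0,(\tau^2+r^2)\mathbf I_p).$$

The vectors $\theta'$ and $Z_j$ are jointly Gaussian, and

$${\rm Cov}(\theta',Z_j)=(\tau^2-r\alpha)\,\mathbf I_p=0.$$

Thus $\theta'$, $I$ and $Z_j$ are mutually independent. The expectation in (4) therefore equals $\mathbf E_{\mathbf Q}\int\tilde\varphi\,d\mathcal N(0,(1+\tau^2)\mathbf I_p)$.

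On the support of $\tilde\varphi$, the log-density of $\mathcal N(0,(1+\tau^2)\mathbf I_p)$ with respect to $\gamma$ is at most

$$\frac{\tau^2\lambda^2}2-\frac p2\log(1+\tau^2)\le\tau^2g+\frac{p\tau^4}4\le1.$$

Here we used (3), which forces $p\ge\ell$ and hence $g\le2\sqrt{p\ell}$. Since $16e<44$, the claim follows.

*Proof of Claim 2.* Define the subprobability vector

$$\pi_j=\Big(1-\frac1{2m}\Big)\bar\kappa_j+\frac1{2m}e^{-w},$$

and let $\varphi_j(z)={\rm KL}(\kappa_j(\cdot|z)\,\|\,\pi_j)$. This function depends on $(I_j,V_{<j})$ but not on $\theta$. It satisfies

$$0\le\varphi_j\le H+\log(2m),\qquad \varphi_j(z)\le{\rm KL}(\kappa_j(\cdot|z)\,\|\,\bar\kappa_j)+1/m.$$

Moreover, $\mathbf E[\varphi_j(Z_j)\,|\,\mathcal F_{j-1}]=b_j+{\rm KL}(q_j\|\pi_j)\ge b_j$.

The columns of a block of pure noise are independent. Hence the sum of their mutual informations with the message is at most the entropy of the message. Since $\sum_ve^{-w(v)}\le1$, this entropy is at most the expected weight. Therefore

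$$\sum_{i=1}^{2m}\int{\rm KL}(\kappa_{j,i}(\cdot|z)\,\|\,\bar\kappa_j)\,\gamma(dz)\le\bar w_j:=\sum_v\bar\kappa_j(v)w(v).$$

Under $\mathbf Q$, the index $I_j$ is uniform and independent of $V_{<j}$. It follows that

$$\mathbf E_{\mathbf Q}\!\int\varphi_j\,d\gamma\le\frac{\mathbf E_{\mathbf Q}\bar w_j}{2m}+\frac1m.$$

With probability $1/2$ the column $I_j$ is fictitious, and $V_j$ then has conditional law $\bar\kappa_j$. Thus $\mathbf E_{\mathbf Q}\bar w_j\le2\,\mathbf E_{\mathbf Q}w(V_j)$. The cost constraint holds for all inputs, so it also holds under $\mathbf Q$. Summing Claim 1 over $j$ yields

$$\sum_j\mathbf E[\mathbf 1_{E_{j-1}}b_j]\le44\,\frac{H+s}m+2se^{-\ell}\big(H+\log(2m)\big)\le\frac{89H}m.$$

*Proof of Claim 3.* Now take $h\sim\gamma$ independent of everything else. Put

$$x_j=\mathbf 1_{E_{j-1}}\Big(\sqrt{\tfrac{q_j(V_j|h)}{q_j(V_j)}}-1\Big),\qquad a_j=\mathbf 1_{E_{j-1}}\sum_v\Big(\sqrt{q_j(v|h)}-\sqrt{q_j(v)}\Big)^2.$$

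Given $(\mathcal F_{j-1},h)$, the variable $x_j$ has mean $-a_j/2$ and second moment $a_j$.

Write $f_v=\kappa_j(v|\theta+\cdot)$, so that $q_j(v|h)=T_rf_v(h)$. The entropy inequality in (T3) gives

$$\int{\rm KL}(q_j(\cdot|h)\,\|\,q_j)\,\gamma(dh)=\sum_v{\rm Ent}(T_rf_v)\le r^2\sum_v{\rm Ent}(f_v)=r^2b_j.$$

The squared Hellinger distance is at most the KL divergence. Hence

$$a:=\sum_j\mathbf Ea_j\le r^2\sum_j\mathbf E[\mathbf 1_{E_{j-1}}b_j].$$

The martingale $\sum_j(x_j+a_j/2)$ has variance at most $a$. By the inequalities of Markov and Chebyshev, with probability at least $1-24a$,

$$\sum_jx_j^2\le\tfrac14,\qquad\sum_ja_j\le\tfrac14,\qquad\sum_j(x_j+a_j/2)\ge-\tfrac14.$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, these inequalities imply $\prod_j(1+x_j)^2\ge e^{-5/4}>1/4$.

On $E_s^c$, however, this product equals $F_{j^*}(h)$, where $j^*$ is the first time that is not flat. Given $\mathcal F_s$, it is then below $1/4$ with probability greater than $1/16$. Thus $\mathbf P(E_s^c)/16\le24a$. This proves Claim 3 and the proposition. ∎

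**Proof of Theorem 2.** Consider first any block protocol of cost at most $H$, where $H\ge s$. Choose $\tau$ so that equality holds in the second condition of (3). If $p\tau^2\ge400$, apply Proposition 1. Otherwise, Lemma 2 gives the bound $c(s^2p\tau^2\wedge np)$. Since $m\ge n/(2s)$, and using Lemma 2 once more, the worst-case risk is always at least

$$c\,(sp+s^2\wedge np)+\frac c{\sqrt\ell}\Big(s^2\sqrt p\wedge s^{3/2}p\sqrt{n/H}\wedge np\Big).\tag{5}$$

A one-pass estimator defines a block protocol with $V_j=W_{jm}$ and $w\equiv M$. Its cost is at most $H=sM$, and (5) gives the theorem. ∎

### 5.2 Proof of the theorem of Section 3

**Lower bound.** Let $V_j$ be the $m$-tuple of strings written by block $j$, and let $|V_j|\le B$ be its total length. There are at most $(2m)^k$ tuples of total length $k$. Hence $w(v)=1+|v|\log(4m)$ satisfies $\sum_ve^{-w(v)}\le2/e$. The cost is at most $s+B\log(4m)\le B\ell$.

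Apply (5) with $H=B\ell$. We have $s^2\le np$ by assumption. Since $B\ge sp$, we also have $s^{3/2}p\sqrt{n/B}\le s\sqrt{np}\le np$. Both truncations at $np$ can thus be dropped, which gives $\mathcal R(B)\ge c\ell^{-1}\psi(B)$.

**Upper bound.** *Quantization.* We use a known dithering device (see Agustsson and Theis, 2020). For each entry $y$ of the data, the seed supplies a uniform $U\in[0,1]$ and a step $\Delta=2\|\zeta\|$, where $\zeta\sim\mathcal N(0,\mathbf I_3)$. Let $\nu$ be the integer nearest to $y/\Delta+U$, and put $y'=\Delta(\nu-U)$.

Given $(y,\Delta)$, the error $y'-y$ is uniform on $[-\Delta/2,\Delta/2]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $y'-y$ is standard normal and independent of $y$, and the columns $Y_i'/\sqrt2$ follow model (1) with parameter $\Theta/\sqrt2$.

W.h.p., all steps exceed $e^{-\ell}$ and all integers satisfy $|\nu|\le e^{C\ell}$. At the price of doubling the risk, we may therefore assume that a column and its mark can be written exactly with $C_1p\ell$ bits. A sensor stays silent if an integer is too large or if it would exceed the budget. The output is projected on the centered ball of radius $n^2p$. Take

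$$C_0=4C_1,\qquad\eta=1\wedge\frac B{4C_1np\ell},\qquad k=s\eta.$$

We will show that the risk is at most

$$C\ell^{3/2}\Big(sp+s^2+s^2\sqrt p\wedge s^{3/2}\sqrt{p/\eta}\Big).\tag{6}$$

This is at most $C\ell^2\psi(B)$, because $s^{3/2}\sqrt p\le sp+s^2$.

*Small budgets.* If $k<\ell$, let only the sensors with $\|Y_i\|>\lambda$ write, and add up their columns. By Lemma 1, w.h.p. at most $s$ sensors write and the squared error is at most $C\ell(sp+s^2\sqrt p)$. This implies (6), since $s<\ell/\eta$.

*The selected columns.* From now on, $k\ge\ell$. We analyze Algorithm 2 without the budget cutoff, and check that w.h.p. the cutoff is not reached.

For $i\notin S$, the ratio $\Phi(P\cup\{i\})/\Phi(P)$ is at least $1$ and has conditional mean $1+1/n$ given the past. By Markov's inequality and Lemma 1(a), w.h.p. no such $i$ is selected.

By (T2), w.h.p. $\sum_i\varepsilon_i\le3n\eta$ and $\sum_{i\in S}\varepsilon_i\le3k$. At most $s+3n\eta\le B/(C_1p\ell)$ sensors then write, so the budget is respected. The error equals $\sum_{i\in S}\xi_i-D$, where $D$ is the sum of the unselected $Y_i$ with $i\in S$. In view of Lemma 1(a) and (c), it remains to prove that w.h.p.

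$$\|D\|^2\le C\ell^{3/2}\big(sp+s^2+s^{3/2}\sqrt{p/\eta}\big).\tag{7}$$

*The public sample.* Let $P$ be the final sample. Put $J=P\cap S$ and $Y_J=\sum_{i\in J}Y_i$, so that $|J|\le3k$.

Write $\Phi(P)$ as the product of its successive ratios. Each ratio with $i\in J$ is at most $e^\ell$. The product of the others has expectation at most $(1+1/n)^n\le e$. Hence $\log\Phi(P)\le Ck\ell$ w.h.p. On the other hand, a Gaussian integration gives

$$\Phi(P)\ge n^{-|J|}\,\mathbf E_u\prod_{i\in J}e_u(Y_i)=n^{-|J|}(1+\beta|J|)^{-p/2}\exp\Big\{\frac{\beta\|Y_J\|^2}{2(1+\beta|J|)}\Big\}.$$

Using $\log(1+x)\le x$ and $\beta=(kp)^{-1/2}$, we obtain

$$\|Y_J\|^2-p|J|\le p\beta|J|^2+Ck\ell\,(\beta^{-1}+|J|)\le C\ell\,(k^{3/2}\sqrt p+k^2).\tag{8}$$

*From the sample to $D$.* Let $S'$ be as in Lemma 1. Let $G$ be the Gram matrix of $(Y_i)_{i\in S'}$ with its diagonal set to zero. Its entries are bounded by $Cg$ in absolute value. For $i\in S'$, let $d_i$ be the indicator that $i$ is not selected, and put $x_i=\varepsilon_id_i$ and $y_i=\eta d_i$.

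Given all the data, $d_j$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. Each coordinate

$$(G(x-y))_i=\sum_jG_{ij}d_j(\varepsilon_j-\eta)$$

is therefore a sum of martingale differences bounded by $Cg$, with total conditional variance at most $Cg^2k$. By (T2), w.h.p. $\|G(x-y)\|_\infty\le Cg\sqrt{k\ell}$. Since $\|x+y\|_1\le4k$,

$$y^\top Gy=x^\top Gx-(x+y)^\top G(x-y)\le x^\top Gx+Cgk^{3/2}\sqrt\ell.$$

By Lemma 1(b), $x^\top Gx\le\|Y_J\|^2-p|J|+Ckg$. Together with (8) and $g\le2\ell\sqrt p$, this yields

$$y^\top Gy\le C\ell^{3/2}(k^{3/2}\sqrt p+k^2).$$

Finally, $\|D\|^2\le s\lambda^2+\eta^{-2}y^\top Gy$, which proves (7). ∎

## 6. Technical lemmas

**Lemma 1.** *Let $\Theta\in\mathcal M^*$ and $S'=\{i\in S:\|Y_i\|\le\lambda\}$. With high probability:*

*(a) $\|\xi_i\|\le\lambda$ for all $i$, and $\|\sum_{i\in S}\xi_i\|^2\le s\lambda^2$;*

*(b) $\|Y_i\|^2\ge p-Cg$ for all $i\in S'$, and $|\langle Y_i,Y_j\rangle|\le Cg$ for all distinct $i,j\in S'$;*

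*(c) $\|\sum_{i\in J}Y_i\|^2\le C\ell(sp+s^2\sqrt p)$ for all $J\subseteq S'$.*

**Proof.** By (T1), w.h.p. (a) holds together with

$$\big|\|\xi_i\|^2-p\big|\le2g,\qquad|\langle\theta_i,\xi_j\rangle|\le t\|\theta_i\|\quad\text{for all }i,j,$$

and $|\langle\xi_i,\xi_j\rangle|\le t\lambda\le Cg$ for $i\ne j$. If $i\in S'$, then $\|\theta_i\|^2-2t\|\theta_i\|\le4g$, so $\|\theta_i\|^2\le Cg$. Expanding the inner products gives (b). The quantity in (c) is then at most $s\lambda^2+Cs^2g$. ∎

The second lemma is a routine application of Assouad's method. We include it because we need it on the bounded class.

**Lemma 2.** *Every estimator, with or without resource constraints, has worst-case risk at least $c(sp+s^2\wedge np)$ over $\mathcal M^*$.*

**Proof.** Let $\theta=\delta z$, with $z$ uniform on $\{-1,1\}^p$. Suppose that flipping one sign of $z$ changes the law of the data by at most $1/8$ in KL divergence. Pinsker's inequality then gives $\mathbf P(\widehat L_kz_k\le0)\ge3/8$ for each coordinate $k$.

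First, put $\theta$ in the first $s$ columns, with $\delta^2=1/(16s)$. The divergence is $2s\delta^2=1/8$. The risk is thus at least $\frac38ps^2\delta^2\ge c\,sp$. This proves the lemma for $s<16$.

For $s\ge16$, place $\theta$ at the random positions used in Proposition 1, with $\delta^2=(1/p)\wedge(m/(48s))$. Then $\|\theta\|\le1$. Given $\theta$, the blocks are independent. A block $(X_1,\dots,X_m)$ has density

$$f_\theta=\frac12+\frac1{2m}\sum_{i=1}^me_\theta(X_i)\ge\frac12$$

with respect to the law $\mathbf P_0$ of pure noise. If $\theta'$ differs from $\theta$ in one sign, the $\chi^2$ divergence for one block is at most

$$2\,\mathbf E_0(f_\theta-f_{\theta'})^2=\frac1m\big(e^{\|\theta\|^2}-e^{\|\theta\|^2-2\delta^2}\big)\le\frac{2e\delta^2}m.$$

The total KL divergence is therefore at most $2e/48<1/8$.

By Hoeffding's inequality, $\mathbf P(K<s/4)\le e^{-s/8}<1/4$. Each coordinate thus has error at least $s\delta/4$ with probability at least $1/8$. The risk is at least $c\,ps^2\delta^2\ge c(s^2\wedge np)$. ∎

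## 7. Tail bounds and Gaussian inequalities

**(T1)** (Laurent and Massart, 2000, Lemma 1.) For $\xi\sim\gamma$, each of the events $\{\|\xi\|^2>p+2\sqrt{p\ell}+2\ell\}$ and $\{\|\xi\|^2<p-2\sqrt{p\ell}\}$ has probability at most $e^{-\ell}$. By the Gaussian tail bound, so does $\{\langle u,\xi\rangle>t\|u\|\}$ for any $u$ independent of $\xi$.

**(T2)** A binomial variable with mean at most $\mu$ exceeds $3\mu$ with probability at most $e^{-\mu}$. If $X$ is a sum of martingale differences bounded by $b$ in absolute value, whose conditional variances add up to at most $v$, then (Freedman, 1975)

$$\mathbf P(|X|\ge x)\le2\exp\{-x^2/(2v+2bx)\}.$$

**(T3)** (Nelson's and Gross's inequalities; see Bakry, Gentil and Ledoux, 2014, Chapter 5.) For $0<\alpha<1$, let

$$T_\alpha f(x)=\int f\big(\alpha x+\sqrt{1-\alpha^2}\,y\big)\,\gamma(dy),\qquad {\rm Ent}(f)=\int f\log f\,d\gamma-\int f\,d\gamma\,\log\!\int f\,d\gamma.$$

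For every bounded measurable $f\ge0$,

$$\|T_\alpha f\|_{L^{1+\alpha^{-2}}(\gamma)}\le\|f\|_{L^2(\gamma)},\qquad{\rm Ent}(T_\alpha f)\le\alpha^2\,{\rm Ent}(f).$$
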